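# Transport Linearization: Approximation Schemes for Low-Rank Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (OT) seeks the cheapest coupling of two distributions among those of nonnegative rank at most $K$. The problem is NP-hard, and its known guarantees are constant factors for uniform marginals. We give a $(1+\epsilon)$-approximation for arbitrary marginals and every cost $d^p$, where $d$ is any metric. On $N$ points it runs in time $\tilde O(N)\,\mathrm{poly}(K/\epsilon)+\exp(\tilde O(K/\epsilon^{2p}))$. It computes no full-rank plan and also covers hard co-clustering. If the output may have rank $O(K/\epsilon^{2p})$, the dependence on $K$ becomes polynomial for kernel costs and quasi-polynomial for general metrics. We prove matching conditional lower bounds for this regime. For general metrics, the best ratio attainable in polynomial time with rank $O(K)$ is $3^p$, and ratio $1+\epsilon$ requires time $K^{\Omega(\log K)}$.

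## 1 Introduction

Optimal transport aligns two datasets through a coupling of minimum cost. Low-rank OT requires the coupling to be a mixture of $K$ product measures (Forrow et al., 2019; Scetbon et al., 2021). Such a coupling clusters the datasets while aligning them, and it can be stored in linear space. When the two datasets coincide and the cost is squared Euclidean, the problem is $K$-means (Scetbon & Cuturi, 2022).

The solvers in use are local methods (Scetbon et al., 2021; Lin et al., 2021; Halmos et al., 2024; Jawanpuria & Mishra, 2026). Schmidt et al. (2026) obtained the first approximation guarantees. Their *transport clustering* algorithm computes an optimal full-rank matching and then clusters the matched pairs. Given $(1+\epsilon)$-approximate oracles for $K$-means and $K$-medians, it achieves $1+\epsilon$ times the following ratios:

- $2+2\gamma$ for metrics of negative type;
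- $1+\gamma+\sqrt{2\gamma}$ for kernel costs;
- $2+2\gamma+2\rho$ for general metrics.

Here $\gamma,\rho\in[0,1]$ depend on the instance.

These guarantees have three limitations. They concern hard assignments between uniform measures of equal size. They require a full-rank plan, which low-rank OT is often meant to avoid. Finally, the constant loss is inherent to the method: for prescribed cluster sizes, Schmidt et al. exhibit instances on which fixing the matching loses a factor approaching $2$ or $3$. By comparison, $K$-means has a linear-time $(1+\epsilon)$-approximation for each fixed $K$ (Kumar et al., 2004). To our knowledge, no approximation scheme was known for low-rank OT.

**Contributions.** We show that the cost of a rank-one coupling is, within a factor $1+\epsilon$, the minimum of a small family of linear functions on polyhedral cones. We call this *transport linearization*. Combining it with a compression theorem and a rounding theorem gives the following guarantees against the best rank-$K$ plan.

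| Cost | Output rank | Ratio | Time beyond $\tilde O(N)\,\mathrm{poly}(K/\epsilon)$ |
|---|---|---|---|
| any $d^p$ | $K$ | $1+\epsilon$ | $\exp(O(K\epsilon^{-2p}\log^2(K/\epsilon)))$ |
| kernel | $O(K/\epsilon^{2p})$ | $1+\epsilon$ | $(K/\epsilon)^{O(1/\epsilon^2)}$ |
| any $d^p$ | $O(K/\epsilon^{2p})$ | $1+\epsilon$ | $\exp(O(\epsilon^{-2p}\log^2(K/\epsilon)))$ |
| any $d^p$ | $O(K/\epsilon^{2p})$ | $3^p+\epsilon$ | none |

The quasi-polynomial dependence on $K$ in the third row is necessary if planted clique requires quasi-polynomial time. The constant $3^p$ in the fourth row is optimal unless 3SAT with $m$ clauses can be solved in randomized time $2^{O(m^{4/5})}$.

## 2 Background

**Costs.** Let $X$ and $Y$ be disjoint finite sets, let $N=|X|+|Y|$, and let $d$ be a metric on $X\cup Y$. Distinct points may be at distance zero. The cost is $c=d^p$ for a fixed integer $p\ge1$, and hidden constants may depend on $p$. The approximation schemes also cover real exponents, because $d^\theta$ is a metric for $0<\theta\le1$.

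We call $c$ a *kernel cost* if $c(w,w')=\|\phi(w)-\phi(w')\|^2$ for some map $\phi$ into a Hilbert space. Examples are the squared Euclidean cost, with $p=2$, and every metric of negative type, with $p=1$ (Schoenberg, 1938).

A probability vector used as an argument denotes an average. For example, $c(\alpha,y)=\sum_x\alpha_xc(x,y)$. We write $|q|$ for the total mass of $q\ge0$ and $\Delta_K$ for the probability simplex.

Costs and masses are given as $B$-bit integers over a common $B$-bit denominator. An arithmetic operation, or an evaluation of $c$ on any pair in $X\cup Y$, takes one step. From now on, running times omit factors polynomial in $B$ and $\log N$.

**Low-rank optimal transport.** Let $a$ and $b$ be positive probability vectors on $X$ and $Y$, and let $\Pi(a,b)$ be the polytope of their couplings. A *block* is a pair $(q,r)\in\mathbb R_+^X\times\mathbb R_+^Y$ with $|q|=|r|$. It represents the matrix $qr^\top/|q|$ and has cost

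$$F(q,r)=\frac1{|q|}\sum_{x,y}q_xr_y\,c(x,y),\qquad F(0,0)=0 .$$

A coupling has nonnegative rank at most $K$ exactly when it is a sum of $K$ such matrices. The low-rank OT problem is therefore

$$\mathrm{OPT}_K=\min\Big\{\sum_{k=1}^KF(q_k,r_k):\ \sum_kq_k=a,\ \sum_kr_k=b\Big\}.\tag{1}$$

We call a list of blocks summing to $(a,b)$ a *factorization* of $(a,b)$. Its *inner marginal* is $g=(|q_k|)_k$. Its *factors* are the matrices $Q\in\Pi(a,g)$ and $R\in\Pi(b,g)$ with columns $q_k=g_k\alpha_k$ and $r_k=g_k\beta_k$, where $\alpha_k$ and $\beta_k$ are probability vectors. Its cost is $\sum_kg_kc(\alpha_k,\beta_k)$.

In the *hard* problem of Schmidt et al. (2026), $|X|=|Y|=n$, the marginals are uniform, and all entries of $Q$ and $R$ lie in $\{0,1/n\}$.

**Clustering and transport subroutines.** Given *anchors* $S\subseteq X\cup Y$, assign each point $w$ to a nearest anchor $z(w)$. This defines cells $X_z$ and $Y_z$ for $z\in S$. Put $c(w,S)=c(w,z(w))$ and

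$$\Psi=\Psi(a,b)=\sum_xa_xc(x,S)+\sum_yb_yc(y,S).$$

We use three known algorithms.

1. $D^p$ sampling selects at most $2K$ anchors in time $O(NK)$. The expected value of $\Psi$ is at most $3\cdot4^p$ times its minimum over sets of $K$ anchors (Wei, 2016, Corollary 1). Rational weights are treated as multiplicities.
2. A transportation problem with $N$ rows and $J$ columns can be solved in $O(NJ^2(\log N+J\log J))$ steps (Brenner, 2008). Cancelling cycles in the support, one row at a time, then gives an optimal vertex in time $N\,\mathrm{poly}(J)$.
3. A mixed-integer linear program with $K$ integer variables can be solved in $K^{O(K)}$ times polynomial time (Lenstra, 1983; Kannan, 1987).

**Related techniques.** Enumerating small samples to linearize a quadratic objective is a classical idea for games and dense problems (Althöfer, 1994; Arora et al., 1999; Lipton et al., 2003). There it gives additive error, whereas (1) calls for relative error at every scale. Sample means play a similar role for $K$-means and its constrained versions (Inaba et al., 1994; Bhattacharya et al., 2018).

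Our compression step adapts coresets for capacitated clustering (Cohen-Addad & Li, 2019; Braverman et al., 2022; Huang et al., 2023; Prabhu et al., 2026). The last of these works also argues through the dual. In our setting, the centers are probability distributions on the other dataset. Our rounding follows the iterated method of Beck & Fiala (1981), with a deterministic form of the variance control in Bansal (2019).

The closest pairwise objective on a single dataset is metric min-sum clustering (Fernandez de la Vega et al., 2003). Karthik et al. (2026) give an almost-linear-time scheme for it, doubly exponential in $K$, and also use distributions as centers. That objective has no normalization by cluster mass and no constraint matching masses across datasets.

## 3 Transport Linearization

The constraints in (1) are linear, so the difficulty lies in the non-convex function $F$. We replace $F$ by linear upper bounds, each valid on a cone.

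**Definition 3.1.** A *chart* $(\mathcal C,\ell)$ consists of a polyhedral cone $\mathcal C$ of blocks and a linear function $\ell$ with $F\le\ell$ on $\mathcal C$. An *atlas of distortion $\kappa$* is a family $\mathcal A$ of charts such that every block $(q,r)$ lies in some chart with $\ell(q,r)\le\kappa F(q,r)$.

A choice of $K$ charts gives the linear program

$$\min\Big\{\sum_{k=1}^K\ell_k(q_k,r_k):\ (q_k,r_k)\in\mathcal C_k,\ \sum_kq_k=a,\ \sum_kr_k=b\Big\}.\tag{2}$$

The cluster masses remain variables in (2). This matters because a tiny error in a guessed mass can force transport over an arbitrarily long distance.

To avoid enumerating $K$-tuples of charts, we relax the rank.

**Definition 3.2.** The *width* of a block is $\max\{\max_xq_x/a_x,\ \max_yr_y/b_y\}$. The *fractional rank* of a factorization is the sum of the widths of its blocks.

Every block of a factorization has width at most one. We can therefore optimize over all charts at once:

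$$\begin{aligned}\min\ &\sum_{i\in\mathcal A}\ell_i(q_i,r_i)\\ \text{s.t. }&(q_i,r_i)\in\mathcal C_i,\quad q_i\le\omega_ia,\quad r_i\le\omega_ib\qquad(i\in\mathcal A),\\ &\textstyle\sum_iq_i=a,\quad\sum_ir_i=b,\quad\sum_i\omega_i\le K.\end{aligned}\tag{3}$$

An atlas for the full input is too large, so we solve these programs on a weighted sample.

> **Algorithm 1 (Transport Linearization)**
>
> **Input:** cost $c$, marginals $a,b$, rank $K$, accuracy $\epsilon$.
>
> **Step 1 (Compress).** Choose at most $2K$ anchors by $D^p$ sampling. Sample within their cells to obtain sparse marginals $\hat a,\hat b$.
>
> **Step 2 (Linearize).** Build an atlas on the supports of $\hat a,\hat b$. For exact rank, solve (2) for every $K$-tuple of charts and keep the best solution. For relaxed rank, solve (3) and round its solution.
>
> **Step 3 (Lift).** Keep the inner marginal fixed. Solve one transportation problem to replace $\hat a$ by $a$, and a second to replace $\hat b$ by $b$.
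>
> **Output:** the factors $(Q,R)$ and inner marginal $g$.

## 4 Theoretical Results

**Approximation schemes.** Throughout, $0<\epsilon\le1/2$. The outputs satisfy both marginal constraints exactly, and the cost bounds hold with probability at least $2/3$. Proofs are in Appendix A.

**Theorem 4.1 (Exact rank).** *For every cost $d^p$ and all marginals, Algorithm 1 finds a factorization with $K$ blocks and cost at most $(1+\epsilon)\mathrm{OPT}_K$ in time*

$$N\,\mathrm{poly}(K/\epsilon)+\exp\big(O(K\epsilon^{-2p}\log^2(K/\epsilon))\big).$$

*For kernel costs, the second term can be replaced by $(K/\epsilon)^{O(K/\epsilon^2)}$. The same ratio and times hold for the hard problem and for the problem with a prescribed inner marginal, each against its own optimum.*

For fixed $K$ and $\epsilon$, the algorithm evaluates only $N\,\mathrm{polylog}\,N$ costs. Euclidean $K$-means is APX-hard (Awasthi et al., 2015), so a scheme with exact rank cannot be polynomial in $K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A constant-factor increase in rank removes this obstacle.

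**Theorem 4.2 (Relaxed rank).** *For all marginals, Algorithm 1 finds a factorization with $O(K/\epsilon^{2p})$ blocks and cost at most*

*(a) $(1+\epsilon)\mathrm{OPT}_K$ for kernel costs, in time $N\,\mathrm{poly}(K/\epsilon)+(K/\epsilon)^{O(1/\epsilon^2)}$;*

*(b) $(1+\epsilon)\mathrm{OPT}_K$ for every cost $d^p$, in time $N\,\mathrm{poly}(K/\epsilon)+\exp(O(\epsilon^{-2p}\log^2(K/\epsilon)))$;*

*(c) $(3^p+\epsilon)\mathrm{OPT}_K$ for every cost $d^p$, in time $N\,\mathrm{poly}(K/\epsilon)$.*

**Structural results.** The theorems follow from three propositions. In each, $1/\delta\ge4$ is an integer.

**Proposition 4.3 (Linearization).** *An instance on $M$ points has an atlas*

*(a) of distortion $1+O(\delta)$ and size at most $M^{1/\delta^2}$, if $c$ is a kernel cost;*

*(b) of distortion $1+O(\delta)$ and size $M^{O(\delta^{-2p}\log M)}$;*

*(c) of distortion $3^p$ and size at most $M$.*

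*Each chart has $O(M)$ constraints, and the charts can be listed in time $\mathrm{poly}(M/\delta)$ each.*

These sizes do not depend on the dimension or on the ratio between the largest and smallest distances.

**Proposition 4.4 (Compression).** *Given anchors $S$ and an integer $J$, one can compute in time $N\,\mathrm{poly}(|S|J/\delta)$ probability vectors $\hat a,\hat b$ supported on $O(|S|J\delta^{-4p}\log^2N)$ points of $X,Y$. With probability at least $0.98$, we have $\Psi(\hat a,\hat b)\le4\Psi$, and the following hold for all $g\in\Delta_J$.*

*(i) If $(a,b)$ has a factorization with inner marginal $g$ and cost $V$, then $(\hat a,\hat b)$ has one with inner marginal $g$ and cost at most $(1+O(\delta))V+O(\delta)\Psi$.*

*(ii) Given a factorization of $(\hat a,\hat b)$ with inner marginal $g$ and cost $V$, one can compute in time $N\,\mathrm{poly}(|S|J/\delta)$ a factorization of $(a,b)$ whose factors are vertices of $\Pi(a,g)$ and $\Pi(b,g)$. With probability at least $0.99$, its cost is at most $(1+O(\delta))V+O(\delta)\Psi$.*

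**Proposition 4.5 (Rounding).** *Given anchors $S$ and a factorization of fractional rank at most $W$ and cost $V$, a deterministic polynomial-time algorithm finds a factorization of the same marginals with at most $2\delta^{-2p}W+4|S|+4$ blocks and cost at most $(V^{1/p}+4\delta\Psi^{1/p})^p$.*

**Lower bounds.** Call an algorithm a *$(\kappa,L)$-approximation* if, with probability at least $2/3$, it returns a coupling of nonnegative rank at most $LK$ and cost at most $\kappa\,\mathrm{OPT}_K$.

**Theorem 4.6.** *Fix an integer $L\ge1$ and $\epsilon>0$. The following hold even for uniform marginals and metrics whose nonzero distances lie in $\{1,2,3\}$.*

*(a) A polynomial-time $(3^p-\epsilon,L)$-approximation yields a randomized $2^{O(m^{4/5})}$-time algorithm for 3SAT with $m$ clauses.*

*(b) An $N^{o(\log N)}$-time $(\frac{3^p+1}2-\epsilon,L)$-approximation yields a $v^{o(\log v)}$-time algorithm that distinguishes the random graph $G(v,1/2)$ from the same graph with a planted clique of size $\lceil v^{1/3}\rceil$.*

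The algorithm in (a) would refute the randomized form of the Almost-Exponential Time Hypothesis (Manurangsi, 2026). The algorithm in (b) would refute the quasi-polynomial planted clique conjecture. Under these assumptions, the ratio in Theorem 4.2(c) is optimal, and the time in Theorem 4.2(b) cannot be reduced to $\mathrm{poly}(N)K^{o(\log K)}$.

Some assumption on the cost is also necessary.

**Proposition 4.7.** *For arbitrary nonnegative cost matrices, deciding whether $\mathrm{OPT}_2=0$ is NP-hard.*

**Scope.** These are worst-case complexity results, and we make no claim about practical speed. We have not optimized the powers of $\epsilon$. The best ratio attainable with rank exactly $K$ in time polynomial in $K$ remains open.

## A Appendix

### A.1 Approximation guarantees

Put $\Lambda=(1+2p/\delta)^{p-1}$ and $\eta=\delta/\Lambda=\Theta(\delta^p)$. Then $1/\eta\ge4$ is an integer. By convexity, for $s,t\ge0$ and $\lambda>0$,

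$$(s+t)^p\le(1+\lambda)^{p-1}s^p+(1+1/\lambda)^{p-1}t^p.\tag{4}$$

**Lemma A.1.** *For probability vectors $\alpha$ on $X$ and $\beta$ on $Y$, we have $c(\beta,\beta)\le2^pc(\alpha,\beta)$. With probability at least $0.9$, the anchors in Algorithm 1 satisfy $\Psi=O(\mathrm{OPT}_K)$.*

*Proof.* For the first claim, average $c(y,y')\le2^{p-1}(c(x,y)+c(x,y'))$ over $x\sim\alpha$ and $y,y'\sim\beta$.

For the second, take an optimal factorization and draw $z_k\sim\beta_k$. Sending both sides of block $k$ to $z_k$ has expected total cost

$$\sum_kg_k\big(c(\alpha_k,\beta_k)+c(\beta_k,\beta_k)\big)\le(1+2^p)\mathrm{OPT}_K.$$

So some $K$ anchors have $\Psi\le(1+2^p)\mathrm{OPT}_K$. Apply Wei's bound and Markov's inequality. ∎

The next lemma writes the cost, up to a small relative error, in terms of a bounded function. For $z\in X\cup Y$, let $H_z(x,y)$ be the point of $[-1,1]$ nearest to

$$\frac{c(x,y)-c(x,z)}{\Lambda\,c(y,z)},$$

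with $H_z(x,y)=0$ if $c(y,z)=0$. Define

$$c_z(x,y)=c(x,z)+\Lambda\,c(y,z)H_z(x,y).$$

**Lemma A.2.** *For all $x,y,z$, we have $|c_z(x,y)-c(x,y)|\le\delta\,c(x,y)$.*

*Proof.* Apply the triangle inequality and (4) with $\lambda=\delta/(2p)$, noting that $(1+\lambda)^{p-1}\le1+\delta$. The larger of $c(x,y)$ and $c(x,z)$ is then at most $1+\delta$ times the smaller, plus $\Lambda c(y,z)$. Hence

$$|c(x,y)-c(x,z)|\le\delta\,c(x,y)+\Lambda\,c(y,z).$$

By definition, $|c_z(x,y)-c(x,y)|$ is the positive part of $|c(x,y)-c(x,z)|-\Lambda c(y,z)$. ∎

**Lemma A.3** (cf. Althöfer, 1994)**.** *A convex combination of vectors in $[-1,1]^M$ is within $\eta$ in every coordinate of an average of $s_M=\lceil2\eta^{-2}\ln(4M)\rceil$ of these vectors, with repetitions allowed.*

*Proof.* Sample the vectors independently according to the weights. By Hoeffding's inequality, each coordinate fails with probability at most $2e^{-s_M\eta^2/2}\le1/(2M)$. ∎

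#### Linearization

In the next three proofs, $X$ and $Y$ have $M$ points in total. The zero block lies in every chart, so we consider a block $(q,r)=(g\alpha,g\beta)$ of mass $g>0$.

*Proof of Proposition 4.3(a).* There is one chart for each tuple $y_1,\dots,y_s\in Y$, where $s=\delta^{-2}$. Let $\xi=\frac1s\sum_i\phi(y_i)$ and

$$u(w)=\|\phi(w)-\xi\|^2=\frac1s\sum_ic(w,y_i)-\frac1{2s^2}\sum_{i,j}c(y_i,y_j).$$

The cone consists of the blocks satisfying

$$\sum_yr_yc(x,y)\le(1+\delta)\sum_yr_y\big(u(x)+u(y)\big)\qquad\text{for all }x\in X.$$

The linear function is $\ell=(1+\delta)\big(\sum_xq_xu(x)+\sum_yr_yu(y)\big)$. Averaging the constraints over $x\sim\alpha$ gives $F\le\ell$.

Now take any block, and let $\mu=\sum_y\beta_y\phi(y)$. For independent $y_i\sim\beta$, we have $\mathbb E\|\xi-\mu\|^2=\delta^2\sum_y\beta_y\|\phi(y)-\mu\|^2$. The last sum is at most $u(\beta)$ for every $\xi$. So some tuple has $\|\xi-\mu\|^2\le\delta^2u(\beta)$. For this tuple and every $x$,

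$$|c(x,\beta)-u(x)-u(\beta)|=2|\langle\phi(x)-\xi,\mu-\xi\rangle|\le\delta\big(u(x)+u(\beta)\big).$$

The block therefore lies in the cone, and $\ell\le\frac{1+\delta}{1-\delta}F$. ∎

*Proof of Proposition 4.3(b).* A chart is indexed by a point $z\in Y$, a tuple $y_1,\dots,y_s\in Y$ with $s=s_M$, and a number $\theta\in\eta\mathbb Z\cap[-1,1]$. This gives the stated number of charts. Put

$$h(x)=\frac1s\sum_iH_z(x,y_i),\qquad D(r)=\sum_yr_yc(y,z).$$

The cone is defined by

$$\sum_yr_yc(y,z)H_z(x,y)\le(h(x)+\eta)D(r)\quad\text{for all }x\in X,\qquad\sum_xq_xh(x)\le\theta|q|.\tag{5}$$

The linear function is

$$\ell(q,r)=\frac1{1-\delta}\Big(\sum_xq_xc(x,z)+\Lambda(\theta+\eta)D(r)\Big).$$

On the cone, Lemma A.2 and (5) give

$$(1-\delta)F\le g\,c_z(\alpha,\beta)=\sum_xq_xc(x,z)+\Lambda\sum_x\alpha_x\sum_yr_yc(y,z)H_z(x,y)\le(1-\delta)\ell .$$

Now take any block. By Lemma A.1, some $z\in Y$ has $D(r)\le2^pF$. Let $\beta'_y=r_yc(y,z)/D(r)$, or let $\beta'$ be arbitrary if $D(r)=0$. By Lemma A.3, choose the tuple so that $|h(x)-H_z(x,\beta')|\le\eta$ for all $x$. Let $\theta$ be $h(\alpha)$ rounded up to a multiple of $\eta$.

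Then (5) holds, and $\theta+\eta\le H_z(\alpha,\beta')+3\eta$. Therefore

$$(1-\delta)\ell\le g\,c_z(\alpha,\beta)+3\eta\Lambda D(r)\le(1+\delta+3\cdot2^p\delta)F.\qquad∎$$

*Proof of Proposition 4.3(c).* For each $z\in Y$, take the cone of all blocks and

$$\ell_z=3^{p-1}\sum_xq_xc(x,z)+(3/2)^{p-1}\sum_yr_yc(y,z).$$

Inequality (4) with $\lambda=2$ gives $F\le\ell_z$. By Lemma A.1, the average of $\ell_z$ over $z\sim\beta$ is at most $(3^{p-1}+2\cdot3^{p-1})F=3^pF$. ∎

#### Compression

We compress one marginal at a time. For probability vectors $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_J)$ on $X$ and $g\in\Delta_J$, define

$$T(b;\boldsymbol\alpha,g)=\min_{R\in\Pi(b,g)}\sum_{y,k}R_{yk}\,c(\alpha_k,y).$$

Define $T(a;\boldsymbol\beta,g)$ symmetrically. Let $T^\circ(b;\boldsymbol\alpha,g)$ be the same minimum for the cost $c^\circ(x,y)=c_{z(y)}(x,y)$. By Lemma A.2, $(1-\delta)T\le T^\circ\le(1+\delta)T$.

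**Lemma A.4.** *One can sample a probability vector $\hat b$ on $O(|S|J\eta^{-4}\log^2N)$ points of $Y$ such that the following holds with probability at least $0.99$. We have $\sum_y\hat b_yc(y,S)\le4\sum_yb_yc(y,S)$. Moreover, for all $\boldsymbol\alpha$ and $g$,*

$$T(\hat b;\boldsymbol\alpha,g)\le(1+3\delta)\,T(b;\boldsymbol\alpha,g)+24\delta\Psi,\tag{6}$$

*and (6) also holds with $b$ and $\hat b$ exchanged inside $T$.*

*Proof.* **Construction.** Consider a nonempty cell $Y_z$. Let $m_z=b(Y_z)$ and $\rho_z=m_z^{-1}\sum_{y\in Y_z}b_yc(y,z)$.

If $\rho_z=0$, all points of the cell are at distance zero from $z$. We place the mass $m_z$ on one of them, which introduces no error.

Otherwise, put $w_y=\rho_z+c(y,z)$. Draw $t$ independent points from the distribution $\pi_y=b_yw_y/(2m_z\rho_z)$ on $Y_z$. Give each draw $y$ the weight $2m_z\rho_z/(tw_y)$, and call the resulting measure $\tilde b$. Rescale $\tilde b$ to mass $m_z$ to obtain $\hat b$ on the cell.

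**Dual functions.** By linear programming duality,

$$T^\circ(b;\boldsymbol\alpha,g)=\max_{\lambda\in\mathbb R^J}\Big\{\langle g,\lambda\rangle+\sum_yb_y\varphi(y)\Big\},\qquad\varphi(y)=\min_k\big(c^\circ(\alpha_k,y)-\lambda_k\big).\tag{7}$$

The same formula holds for $\hat b$. Fix a cell with $\rho_z>0$, and put

$$\varphi_0=\min_k\big(c(\alpha_k,z)-\lambda_k\big),\qquad\tau_k=c(\alpha_k,z)-\lambda_k-\varphi_0 .$$

Then $\min_k\tau_k=0$. On the cell we have $\varphi(y)=\varphi_0+\Lambda w_yf(y)$, where

$$f(y)=\min_k\Big(\min\Big\{2,\frac{\tau_k}{\Lambda w_y}\Big\}+\frac{c(y,z)}{w_y}H_z(\alpha_k,y)\Big)\in[-1,1].\tag{8}$$

The truncation at $2$ does not change the minimum. An index with $\tau_k=0$ contributes at most $1$, and a truncated index contributes at least $1$.

**A finite net.** By Lemma A.3, each function $H_z(\alpha_k,\cdot)$ is within $\eta$ of one of at most $N^{s_N}$ fixed functions. Each coordinate of the vector $(\min\{2,\tau/(\Lambda w_y)\})_y$ is nondecreasing in $\tau\ge0$. After rounding down to multiples of $\eta$, this vector therefore takes at most $1+2N/\eta$ values.

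So the functions (8) have a $2\eta$-net in the supremum norm of size at most

$$\big(N^{s_N}(1+2N/\eta)\big)^J=\exp\big(O(J\eta^{-2}\log^2N)\big).$$

Truncate its members to $[-1,1]$, and add the function $y\mapsto\rho_z/w_y$.

Take $t=O(J\eta^{-4}\log^2N)$ with a large enough constant. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the sample mean of every net function in every cell is within $\eta$ of its mean under $\pi$. Assume this event.

**Error bound.** Each function (8) has sample mean within $5\eta$ of its true mean. Thus

$$\Big|\sum_{y\in Y_z}(\tilde b_y-b_y)w_yf(y)\Big|\le10\eta\,m_z\rho_z .$$

The function $\rho_z/w_y$ gives $|\tilde b(Y_z)-m_z|\le2\eta m_z$, so the rescaling factor lies in $[1-4\eta,1+4\eta]$. Also $\sum_{y\in Y_z}\tilde b_yw_y=2m_z\rho_z$ exactly. Rescaling therefore adds at most $8\eta m_z\rho_z$ to the error. The same identity gives $\sum_{y\in Y_z}\hat b_yc(y,z)\le4m_z\rho_z$, which proves the first claim.

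Since $\hat b$ and $b$ give the cell equal mass, the constant $\varphi_0$ cancels. Using $\eta\Lambda=\delta$, we obtain

$$\Big|\sum_{y\in Y_z}(\hat b_y-b_y)\varphi(y)\Big|\le18\delta\,m_z\rho_z .$$

Summing over cells in (7) gives $|T^\circ(\hat b;\boldsymbol\alpha,g)-T^\circ(b;\boldsymbol\alpha,g)|\le18\delta\Psi$. Both forms of (6) follow, because $\frac{1+\delta}{1-\delta}\le1+3\delta$ and $\frac{18}{1-\delta}\le24$. ∎

*Proof of Proposition 4.4.* Apply Lemma A.4 to $b$, and to $a$ with the roles of $X$ and $Y$ exchanged. This gives the support size and $\Psi(\hat a,\hat b)\le4\Psi$. Write $U\lesssim V$ for $U\le(1+O(\delta))V+O(\delta)\Psi$.

(i) Let $(g,\boldsymbol\alpha,\boldsymbol\beta)$ be a factorization of $(a,b)$ of cost $V$. Then $T(\hat b;\boldsymbol\alpha,g)\lesssim T(b;\boldsymbol\alpha,g)\le V$. A minimizer on the left gives a factorization $(g,\boldsymbol\alpha,\hat{\boldsymbol\beta})$ of $(a,\hat b)$. In turn, $T(\hat a;\hat{\boldsymbol\beta},g)\lesssim T(a;\hat{\boldsymbol\beta},g)\lesssim V$, and a minimizer gives the required factorization.

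(ii) Let $(g,\hat{\boldsymbol\alpha},\hat{\boldsymbol\beta})$ be a factorization of $(\hat a,\hat b)$ of cost $V$. The vectors $\hat\beta_k$ have small support, so all values $c(x,\hat\beta_k)$ can be computed within the time bound. Find an optimal vertex $Q$ for $T(a;\hat{\boldsymbol\beta},g)$, and write its columns as $g_k\alpha_k$. Then

$$T(b;\boldsymbol\alpha,g)\lesssim T(\hat b;\boldsymbol\alpha,g)\le\sum_kg_kc(\alpha_k,\hat\beta_k)=T(a;\hat{\boldsymbol\beta},g)\lesssim T(\hat a;\hat{\boldsymbol\beta},g)\le V.$$

It remains to solve the problem on the left approximately without reading the whole cost matrix. Compute $c(\alpha_k,z)$ exactly for all $k$ and $z\in S$. Estimate $H_{z(y)}(\alpha_k,y)$ for all $y$ from $O(\eta^{-2}\log(NJ))$ samples of $\alpha_k$. With probability at least $0.99$, all these estimates have error at most $\eta$. We then know each $c^\circ(\alpha_k,y)$ to within $\delta c(y,S)$, and hence the $c^\circ$-cost of every $R\in\Pi(b,g)$ to within $\delta\Psi$.

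Let $R$ be an optimal vertex for the estimated costs. By Lemma A.2, the true cost of $(Q,R)$ is at most

$$\frac{T^\circ(b;\boldsymbol\alpha,g)+2\delta\Psi}{1-\delta}\lesssim T(b;\boldsymbol\alpha,g)\lesssim V.$$

Both transportation problems have $J$ columns, which gives the running time. ∎

#### Rounding

*Proof of Proposition 4.5.* Let $(q_i,r_i)$, $i\in I$, be the nonzero blocks, with widths $\omega_i$. Put $t=2\delta^{-2p}$ and $\pi_i=\min\{1,t\omega_i\}$. A vector $\xi\in[0,1]^I$ represents the reweighted blocks $(\xi_i/\pi_i)(q_i,r_i)$. We start from $\xi=\pi$, make $\xi$ sparse, and then repair the marginals.

**Potential.** Let $f_i$ be the function equal to $q_i/a$ on $X$ and $r_i/b$ on $Y$. Then $0\le f_i\le\omega_i$ and $\sum_if_i=1$. Let $\sigma$ be the measure with masses $a_xc(x,S)$ and $b_yc(y,S)$, whose total mass is $\Psi$. With norms in $L^2(\sigma)$, put $u_i=f_i/\pi_i$ and

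$$\Phi(\xi)=\Big\|\sum_i\xi_iu_i-1\Big\|^2+2\sum_i\xi_i(1-\xi_i)\|u_i\|^2.$$

Initially,

$$\Phi(\pi)\le2\sum_{i:\,\pi_i<1}\frac{\|f_i\|^2}{t\omega_i}\le\frac2t\sum_i\int f_i\,d\sigma=\delta^{2p}\Psi .$$

**Sparsification.** We keep $D=2|S|+2$ linear functions of $\xi$ fixed. They are the reweighted mass of each cell $X_z$ and $Y_z$, the reweighted cost $\sum_i(\xi_i/\pi_i)F(q_i,r_i)$, and $\sum_i\xi_i$.

Let $I'=\{i:0<\xi_i<1\}$, and suppose $|I'|>2D$. On $\mathbb R^{I'}$ consider the quadratic form

$$E(v)=\Big\|\sum_iv_iu_i\Big\|^2-2\sum_iv_i^2\|u_i\|^2.$$

Coordinates with $\|u_i\|=0$ do not affect $E$. On the other coordinates, the Gram matrix of the vectors $u_i/\|u_i\|$ is positive semidefinite with unit diagonal, so at most half of its eigenvalues exceed $2$. Hence $E\le0$ on a subspace of dimension at least $|I'|/2>D$. This subspace contains some $v\ne0$ in the kernel of the $D$ linear functions. We can find such a $v$ by diagonalizing $E$ on that kernel by rational congruence.

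The potential is concave along the line $\xi+\tau v$, since its $\tau^2$ coefficient is $E(v)$. This line meets $[0,1]^I$ in a segment, and we move to an endpoint at which $\Phi$ is no larger than before. At least one more coordinate becomes $0$ or $1$. Each direction depends only on the input and on $I'$, so bit lengths stay polynomial.

After at most $|I|$ steps, at most $2D$ coordinates are fractional. At most $\sum_i\pi_i\le tW$ coordinates equal one. So at most $tW+2D$ blocks remain, and their total cost is $V$.

**Repair.** Let $a',b'$ be the marginals of the reweighted blocks. They agree with $a,b$ on the mass of every cell. By Cauchy–Schwarz,

$$\sum_x|a'_x-a_x|\,c(x,S)+\sum_y|b'_y-b_y|\,c(y,S)=\int\Big|\sum_i\xi_iu_i-1\Big|\,d\sigma\le\sqrt{\Psi\,\Phi(\xi)}\le\delta^p\Psi .$$

Define a Markov kernel taking $a'$ to $a$ as follows. It leaves the common mass in place and moves excess to deficit within each cell. A move from $x'$ to $x$ within a cell costs at most $2^{p-1}(c(x',S)+c(x,S))$. So this kernel has total cost at most $(2\delta)^p\Psi$. Define a kernel taking $b'$ to $b$ in the same way.

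Apply the two kernels to the two sides of every block. This gives a factorization of $(a,b)$ with no additional blocks. To sample its coupling, draw $(x',y')$ from the reweighted coupling and move the two points independently to $(x,y)$. Since $d(x,y)\le d(x,x')+d(x',y')+d(y',y)$, Minkowski's inequality bounds the $p$-th root of its cost by $V^{1/p}+4\delta\Psi^{1/p}$. ∎

#### Proofs of the main theorems

Take $\delta=\Theta(\epsilon)$ with a sufficiently small constant. The events in Lemma A.1 and Proposition 4.4 hold together with probability at least $0.87$. We assume them below, so $\Psi=O(\mathrm{OPT}_K)$.

*Proof of Theorem 4.1.* Let $\mathcal G$ be the set of permitted inner marginals. It is $\Delta_K$ for (1), a single point if $g$ is prescribed, and $\Delta_K\cap\frac1n\mathbb Z^K$ for the hard problem. Let $V^*$ be the minimum in (1) subject to $g\in\mathcal G$. Then $V^*\ge\mathrm{OPT}_K$, so $\Psi=O(V^*)$.

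Compress with $J=K$. By Proposition 4.4(i), $(\hat a,\hat b)$ has a factorization with $g\in\mathcal G$ and cost at most $(1+O(\delta))V^*$.

Use the atlas of Proposition 4.3(a) or (b). For every $K$-tuple of charts, solve (2) with the additional constraint $(|q_k|)_k\in\mathcal G$, discarding infeasible tuples. For the hard problem, this program has $K$ integer variables. By Definition 3.1, some tuple has value at most $(1+O(\delta))V^*$, and the true cost of any feasible solution is at most its value. By Proposition 4.4(ii), lifting the best solution gives cost at most $(1+O(\delta))V^*\le(1+\epsilon)V^*$.

In the hard case, $V^*$ is at most the hard optimum. Moreover, $na$, $nb$ and $ng$ are integral, and $Q,R$ are vertices of transportation polytopes. Hence $nQ$ and $nR$ are integral, and the output is a hard assignment.

For the running time, put $A=K\delta^{-2p}$. Whenever $J=O(A)$, the sample has $M=O(A^3\log^2N)$ points. Steps 1 and 3 take time $N\,\mathrm{poly}(A)$. Step 2 takes time $|\mathcal A|^KK^{O(K)}\mathrm{poly}(M/\delta)$. There are two cases.

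- If $\log N\le A^2$, then $\log M=O(\log(K/\epsilon))$, and Proposition 4.3 gives the stated second terms.
- Otherwise, $A<\sqrt{\log N}$ and $\log M=O(\log\log N)$. Step 2 then takes time $\exp(O(\sqrt{\log N}\,(\log\log N)^2))=O(N)$. ∎

*Proof of Theorem 4.2.* Compress with $J=2\delta^{-2p}K+8K+4$. Apply Proposition 4.4(i) to an optimal solution of (1), padded with zero blocks. This shows that $(\hat a,\hat b)$ has a factorization with $K$ blocks and cost at most $(1+O(\delta))\mathrm{OPT}_K$.

Use the atlas from the corresponding part of Proposition 4.3, and let $\kappa$ be its distortion. Assign each of the $K$ blocks to a chart in which it satisfies $\ell\le\kappa F$. Add the blocks assigned to the same chart. Set $\omega_i=1$ on the charts used and $\omega_i=0$ on the others. Since each cone is closed under addition and each $\ell_i$ is linear, this is a feasible solution of (3) of value at most $\kappa(1+O(\delta))\mathrm{OPT}_K$.

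An optimal solution of (3) is therefore a factorization of $(\hat a,\hat b)$ with fractional rank at most $K$ and true cost at most this value. Since $\Psi(\hat a,\hat b)=O(\mathrm{OPT}_K)$, Proposition 4.5 turns it into a factorization with at most $J$ blocks and cost at most $(\kappa+O(\delta))\mathrm{OPT}_K$. Lifting adds $O(\delta)\mathrm{OPT}_K$.

Step 2 takes time $\mathrm{poly}(|\mathcal A|,M,1/\delta)$. The two cases in the previous proof give the stated running times. ∎

### A.2 Lower bounds

A clique in a graph provides one cheap block, but a cheap coupling needs such blocks to cover all of the mass. We therefore glue together many copies of the graph so that each point plays the role of every vertex once. High girth ensures that the gluing creates no new dense blocks. The passage from one clique to a cover is in the spirit of Lund & Yannakakis (1994).

For a graph $G$ with adjacency matrix $A_G$, define

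$$\operatorname{dens}_s(G)=\max_{|U|=|U'|=s}\frac{\mathbf 1_U^\top A_G\mathbf 1_{U'}}{s^2}.$$

The probability vectors with entries at most $1/s$ form a polytope whose vertices are uniform on $s$-sets. Hence $\alpha^\top A_G\beta\le\operatorname{dens}_s(G)$ for any two such vectors.

**Lemma A.5.** *For each integer $L\ge1$ and each $\xi\in(0,1)$, there are $\lambda\in(0,1/2]$ and $k_0$ with the following property. Given a graph $G$ on $[v]$ and an integer $k_0\le k\le v$, one can construct in polynomial time a rank $K\le N$ and an instance with uniform marginals and nonzero distances in $\{1,2,3\}$ such that*

*(i) if $G$ has a $k$-clique, then $\mathrm{OPT}_K\le1+\xi$;*

*(ii) $\mathrm{OPT}_{LK}\ge3^p-(3^p-1)\big(\operatorname{dens}_{\lfloor\lambda k\rfloor}(G)+\xi\big)$.*

*Proof.* **Construction.** Choose a prime $D\in[v,2v]$. Lazebnik & Ustimenko (1995) give an explicit $D$-regular bipartite graph of girth at least $10$ with $n=D^5$ vertices on each side. Call the two sides *points* and *lines*. Decompose the edges into $D$ perfect matchings and keep the first $v$. Let $h(i)$ be the point joined to line $h$ in matching $i$. We identify $h$ with the set $\{h(1),\dots,h(v)\}$.

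Define a graph $G^*$ on the points by joining $h(i)$ to $h(j)$ for every line $h$ and every edge $ij$ of $G$. Let $X$ and $Y$ be two copies of the point set, with uniform masses. Distinct points in the same copy are at distance $2$. Set $d(x,y)=1$ if $x$ and $y$ are adjacent in $G^*$, and $d(x,y)=3$ otherwise. This is a metric, because every triangle has a side of length $2$ and all sides lie in $[1,3]$.

The girth has two consequences. First, two distinct points lie on at most one common line. Second, the four edges of any $4$-cycle of $G^*$ come from a single line. Indeed, the cycle gives a closed walk of length $8$ in the point–line graph, and the edges of this walk form a tree. A closed walk in a tree cannot use an edge exactly once. Each of the four points is visited once, so the walk enters and leaves it through the same line.

**Proof of (i).** Let $U$ be a $k$-clique. For each line $h$, take the block $q_h=r_h=\mathbf 1_{h(U)}/(nk)$. Each point lies in exactly $k$ of the sets $h(U)$, so these blocks form a factorization. Its fractional rank is $n/k$, and its cost is at most $1+3^p/k$.

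Apply Proposition 4.5 with a single anchor, so that $\Psi\le2\cdot3^p$. Choose the constant $\delta$ small enough in terms of $\xi$, and put

$$t=2\delta^{-2p},\qquad K=\lceil tn/k\rceil+8\le(t+9)n/k .$$

For large $k$, we obtain $K\le N$ and $\mathrm{OPT}_K\le1+\xi$.

**Proof of (ii).** Choose $\zeta\in(0,1)$ with $\zeta+(2\zeta)^{1/4}\le\xi/2$. Put $\lambda=\zeta^2/(L(t+9))$ and $s=\lfloor\lambda k\rfloor$. Take $k_0$ large enough that $s\ge4/\xi$.

Consider a factorization with $LK$ blocks. Those of mass less than $s/(\zeta n)$ have total mass at most $LKs/(\zeta n)\le\zeta$. In every other block, the normalized vectors $\alpha,\beta$ have entries at most $\zeta/s$. We bound the probability that independent $x\sim\alpha$ and $y\sim\beta$ are adjacent in $G^*$.

Call a line $h$ *heavy* if $\alpha(h)\ge\zeta$ and $\beta(h)\ge\zeta$, and *light* otherwise. Conditioned on a heavy line, both distributions have entries at most $1/s$. Thus, given $x,y\in h$, the two points are adjacent with probability at most $\operatorname{dens}_s(G)$ and distinct with probability at least $1-1/s$. The events "$x,y\in h$ and $x\ne y$" are disjoint for different lines. So the edges of heavy lines have total probability at most

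$$\frac{\operatorname{dens}_s(G)}{1-1/s}\le\operatorname{dens}_s(G)+\frac2s .$$

Let $Z$ be the adjacency matrix of the edges that come from light lines. For independent $x,x'\sim\alpha$ and $y,y'\sim\beta$, two applications of Cauchy–Schwarz give

$$(\alpha^\top Z\beta)^4\le\mathbb E\,[Z_{xy}Z_{xy'}Z_{x'y}Z_{x'y'}].$$

The event that $x=x'$ or $y=y'$ has probability at most $2\zeta/s\le\zeta$. Outside this event, a nonzero product gives a $4$-cycle, so $x'$ and $y'$ lie on the light line $h$ through $x$ and $y$. Given $x$ and $y$, this has probability $\alpha(h)\beta(h)\le\zeta$. Hence $\alpha^\top Z\beta\le(2\zeta)^{1/4}$.

In total, the coupling places mass at most

$$\operatorname{dens}_s(G)+2/s+(2\zeta)^{1/4}+\zeta\le\operatorname{dens}_s(G)+\xi$$

on pairs at distance $1$. All remaining mass pays $3^p$. ∎

*Proof of Theorem 4.6(a).* We use two known reductions.

Dinur (2007) maps a 3SAT formula with $m$ clauses, in polynomial time, to one with $u\le m\,\mathrm{polylog}\,m$ variables, each occurring a bounded number of times. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment violates a constant fraction of the new clauses. By taking disjoint copies, we may assume $u\ge m$.

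Manurangsi (2026, Theorem 7) takes such a formula and an integer $j\le u/2$ with $j/u^{3/4}$ sufficiently large. He constructs, in time polynomial in its size, a graph $G$ on $2^jk$ vertices, where $k=\binom uj$. In the satisfiable case, $G$ has a $k$-clique. Otherwise, every $k$-vertex subgraph has edge density at most $2^{-\Omega(j^4/u^3)}$.

Take $j=\lceil u^{0.76}\rceil$. Then $G$ has $2^{O(m^{4/5})}$ vertices, and the density bound is $o(1)$. Apply Lemma A.5 with a small constant $\xi$, and run the assumed algorithm.

In the satisfiable case, its output costs at most $(3^p-\epsilon)(1+\xi)$. In the unsatisfiable case, any two sets of size $s=\lfloor\lambda k\rfloor$ lie in a common $k$-set, so $\operatorname{dens}_s(G)\le o(1)\,k^2/s^2=o(1)$. The output then costs at least $3^p(1-\xi-o(1))$. For small $\xi$ these ranges are disjoint, so evaluating the output decides satisfiability. ∎

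*Proof of Theorem 4.6(b).* Apply Lemma A.5 with $k=\lceil v^{1/3}\rceil$, and put $s=\lfloor\lambda k\rfloor$. In the planted case, $\mathrm{OPT}_K\le1+\xi$.

In $G(v,1/2)$, fix $s$-sets $U,U'$. The quantity $\mathbf 1_U^\top A_G\mathbf 1_{U'}$ is a sum of at most $s^2$ independent variables in $[0,2]$, and its mean is at most $s^2/2$. By Hoeffding's inequality and a union bound, $\operatorname{dens}_s(G)\le\frac12+\xi$ except with probability $v^{2s}e^{-\xi^2s^2/2}=o(1)$. On this event,

$$\mathrm{OPT}_{LK}\ge\frac{3^p+1}2-2\cdot3^p\xi .$$

For small $\xi$, the cost of the algorithm's output separates the two cases. Finally, $N=O(v^5)$, so the running time is $v^{o(\log v)}$. ∎

*Proof of Proposition 4.7.* Take a Partition instance with positive weights $w_1,\dots,w_n$, normalized to sum to one. Let $a=b=w$, and let the cost matrix be the identity. If $U\subseteq[n]$ has weight $1/2$, then the blocks $(w|_U,w|_{U^c})$ and $(w|_{U^c},w|_U)$ form a factorization of cost zero.

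Conversely, suppose a zero-cost factorization has two blocks with supports $U_k\times U'_k$. Then $U_k\cap U'_k=\emptyset$ and $U_1\cup U_2=U'_1\cup U'_2=[n]$. An index in $U_1\cap U_2$ would lie in neither $U'_1$ nor $U'_2$, so $U_1,U_2$ partition $[n]$. The same holds for $U'_1,U'_2$, and it follows that $U'_1=U_2$. The two sides of the first block have equal mass, so $w(U_1)=w(U_2)=1/2$. ∎
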